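# CRMC: A Sharp Threshold and a Parity Law for Clique Motif Conductance under a Random CSP Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif conductance measures how well a cluster preserves the instances of a small subgraph. Lin et al. state the guarantee $1/2+\phi^*/2$ for their peeling algorithm PSMC, where $\phi^*$ is the optimum. However, if no vertex carries more than a small share of the motif volume, a random cut already achieves about $\theta_k=\frac2k(1-2^{1-k})\le\frac12$ for a motif with $k$ vertices. We study when, and by how much, this value can be improved on such graphs. All bounds hold for fixed $k$, up to an arbitrarily small additive error.

Let $\tau_k=(k-1)/(2\lfloor k^2/4\rfloor)$. If $\phi^*\le(1-\varepsilon)\tau_k$, our polynomial-time algorithm CRMC beats $\theta_k$ by $\Omega(\varepsilon)$ when $k$ is even or $k=3$, and by $\Omega(\varepsilon^2)$ when $k\ge5$ is odd. For cliques and all other 2-connected motifs, the threshold and both exponents are optimal under a Feige-type hypothesis on random constraint satisfaction problems (CSPs) over finite alphabets. The same gaps hold unconditionally for the sum-of-squares relaxation of linear degree. Finally, for cliques with $k\ge3$, we give graphs with $\phi^*$ arbitrarily close to zero on which PSMC does no better than a random cut.

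**Keywords:** Higher-order Graph Clustering; Motif Conductance; Lower Bounds

## 1 Introduction

Higher-order graph clustering looks for a vertex set that splits few instances of a given motif. Its standard objective is motif conductance [7]. For motifs with three vertices, this equals ordinary conductance in a reweighted graph. The equality fails from four vertices on. Lin, Jia, Wang, Zhao and Li [17] therefore proposed PSMC, which avoids reweighting, and stated the guarantee $1/2+\phi^*/2$ for every motif.

That guarantee lies halfway between the optimum and the worst possible value, 1. A more demanding reference point is the value $\theta_k$ of a random cut. A guarantee of the same linear form, measured from this point, would read
$$\phi(S)\le\theta_k-c\,(\theta_k-\phi^*)\qquad\text{for a constant }c>0. \tag{1}$$
We show that (1) is achievable for $k\le3$. Under a random CSP hypothesis, it is impossible for cliques with $k\ge4$. So the boundary between three and four vertices persists for algorithms that do not reweight.

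Our results involve three constants:
$$\theta_k=\frac2k\left(1-2^{1-k}\right),\qquad \tau_k=\frac{k-1}{2\lfloor k^2/4\rfloor},\qquad \gamma_k=\begin{cases}2&k\ge5\text{ odd},\\1&\text{otherwise.}\end{cases}$$

**Table 1.** The threshold $\tau_k$ is strictly below the random value $\theta_k$ exactly when $k\ge4$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Random value $\theta_k$ | 1/2 | 1/2 | 7/16 | 3/8 | 31/96 | 9/32 |
| Threshold $\tau_k$ | 1/2 | 1/2 | 3/8 | 1/3 | 5/18 | 1/4 |
| Exponent $\gamma_k$ | 1 | 1 | 1 | 2 | 1 | 2 |

Throughout this section, $k$ is fixed, every vertex has a small share of the motif volume, and an arbitrarily small additive error is allowed. The contributions are as follows.

**An Algorithm up to the Threshold.** For every motif, CRMC (Covariance Rounding for Motif Conductance) finds a cluster of conductance $\theta_k-\Omega(\varepsilon^{\gamma_k})$ whenever $\phi^*\le(1-\varepsilon)\tau_k$ (Theorem 1). For $k\le3$ this is (1).

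**Matching Lower Bounds.** For edges and 2-connected motifs, no polynomial-time algorithm can guarantee more than $O(\varepsilon^{\gamma_k})$ improvement over $\theta_k$ under the same promise, assuming Hypothesis 1 below. Unconditionally, the same gap fools sum-of-squares of linear degree (Theorem 2). For example, suppose some bisection preserves almost a quarter of all 4-cliques. If random 3XOR is hard to refute, it is still hard to find a bisection that preserves noticeably more than an eighth.

**A Limit for PSMC.** For cliques with $k\ge3$, there are bounded-degree graphs with $\phi^*$ arbitrarily small on which PSMC does not beat $\theta_k$, however it breaks ties (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Formulation

Let $G(V,E)$ be an unweighted, undirected graph, and let $\mathbb M$ be a motif with $k\ge2$ vertices. An *instance* is a vertex set $I$ that induces a copy of $\mathbb M$. The *motif degree* $\mathbb M(u)$ counts the instances containing $u$. We discard vertices of motif degree zero.

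**Definition 1 (motif conductance).** Let $cut(S)$ count the instances meeting both $S$ and $V\setminus S$, and let $vol(S)=\sum_{u\in S}\mathbb M(u)$. Then
$$\phi(S)=\frac{cut(S)}{\min\{vol(S),vol(V\setminus S)\}},\qquad \phi^*=\min_{\emptyset\ne S\ne V}\phi(S).$$

We use the following notation.

- The share of $u$ is $w(u)=\mathbb M(u)/vol(V)$, and $w_{\max}=\max_u w(u)$.
- For functions on $V$, $\bar f=\sum_u w(u)f(u)$ and $\langle f,g\rangle=\sum_u w(u)f(u)g(u)$.
- $\mathbb E_I$ averages over instances.
- A set is identified with its sign vector $x\in\{\pm1\}^V$, and $c(x)$ is the fraction of instances it cuts.
- $K=\binom k2$ and $L=4\lfloor k^2/4\rfloor$, so $\tau_k=2(k-1)/L$.
- $e_j$ is the $j$-th elementary symmetric polynomial.

Implicit constants in Section 3 depend only on $k$.

A *pseudo-expectation* of degree $d$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ that respects $x_u^2=1$, sends 1 to 1, and is nonnegative on squares. It *satisfies* $F=0$ if it vanishes on the multiples of $F$ of degree at most $d$.

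We use three standard facts [6, 20]. A pseudo-expectation satisfying given feasible equations can be found in time $|V|^{O(d)}$. It restricts to a true distribution on any $d/2$ variables. Conditioning it on one variable costs two degrees and preserves the equations. As usual, we suppress numerical precision.

**Problem Statement.** Given a graph with small $w_{\max}$ and a bound on $\phi^*$, find in polynomial time a set $S$ with $\theta_k-\phi(S)$ as large as possible.

### 2.2 Existing Solutions and Their Shortcomings

**Cheeger-type methods.** Spectral and semidefinite methods give square-root guarantees for motifs and hypergraphs [7, 8, 15, 16]. These are informative when $\phi^*$ is small. They do not locate the point at which a random cut becomes unbeatable.

**Peeling.** PSMC repeatedly deletes a vertex of smallest *motif resident*
$$Mr_S(u)=\frac{\mathbb M(u)+\mathbb M_k^S(u)-\mathbb M_1^S(u)}{\mathbb M(u)}.$$
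Here $\mathbb M_j^S(u)$ counts the instances through $u$ with exactly $j$ vertices in the current set $S$. The output is one of the sets visited. Its stated guarantee is never below $\theta_k$, and none of our proofs uses that guarantee.

**Discussions.** An instance cut by $S$ has at most $\lfloor k^2/4\rfloor$ separated pairs. Hence $S$ has conductance at most $\phi(S)/(2\tau_k)$ in the reweighted graph of [7]. When $\phi^*<\tau_k$, that graph therefore has a cut of conductance below $1/2$, and the cluster is visible in pair statistics. Our lower bound hides a cluster of conductance $\tau_k$ from these statistics.

### 2.3 The Hardness Assumption

Fix a predicate $P\subseteq[q]^k$. A *random formula* has $n$ variables and $m=\Delta n$ independent constraints. Each constraint has $k$ distinct uniformly random variables $v_i$ and $k$ independent uniformly random permutations $\pi_i$ of $[q]$. An assignment $y\in[q]^n$ satisfies it if $(\pi_i(y_{v_i}))_{i\le k}\in P$. Call $P$ *pairwise uniform* if it supports a distribution whose two-coordinate marginals are all uniform.

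**Hypothesis 1.** For every pairwise uniform $P$, every $\xi>0$ and every sufficiently large constant $\Delta$, no randomized polynomial-time algorithm does both of the following:

- accept a random formula with probability $1-o(1)$;
- reject, with probability at least $2/3$, every formula in which a $1-\xi$ fraction of the constraints can be satisfied.

Hypotheses of this form are due to Feige [10]. For $q=2$, this is the pairwise uniform case of the hypothesis of Barak, Kindler and Steurer [5], stated for randomized algorithms. They also consider larger alphabets. We need $q>2$ only for the exponent 2. For $k=4$ we need only the predicate 3XOR.

**Fact 1 (Kothari, Mori, O'Donnell and Witmer [14, Theorem 1.2 and Section 2]).** Let $P$ be pairwise uniform over any fixed alphabet, and let $\Delta$ be constant. With high probability, a random formula has a pseudo-expectation of degree $\Omega(n)$, on the indicator variables of assignments, that satisfies every constraint.

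## 3 CRMC: The Proposed Solution

### 3.1 The CRMC Algorithm

**Definition 2 (slack).** For $x\in\{\pm1\}^k$, let $Z=\sum_i x_i$ and
$$s(x)=L\cdot\mathbf 1[x\text{ is not constant}]-(k^2-Z^2).$$
The *tight patterns* form the set $\mathcal T=\{x:s(x)=0\}$.

The slack is zero on constant vectors. Elsewhere it equals $Z^2$ for even $k$ and $Z^2-1$ for odd $k$. Thus $0\le s\le k^2$, and $\mathcal T$ consists of the constant vectors and the most balanced ones.

**Definition 3 (gain).** For $f:V\to\mathbb R$, let
$$Q(f)=\mathbb E_I\,e_2(f|_I),\qquad \Gamma(f)=\mathbb E_I\sum_{j\ge1}e_{2j}(f|_I).$$

Let $A$ be the walk that moves from $u$ to a random other vertex of a random instance through $u$. It is self-adjoint for $\langle\cdot,\cdot\rangle$, and
$$Q(f)=K\langle f,Af\rangle,\qquad Q(f-\bar f)=Q(f)-K\bar f^{\,2}. \tag{2}$$

CRMC has three stages and an accuracy parameter $\zeta>0$.

> **Algorithm 1: CRMC**
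>
> 1. List the instances. Run the procedure of Lemma 4, which handles small optimal clusters.
> 2. For every guess of the volume and cut of an optimal cluster, find a pseudo-expectation satisfying these two equations. Condition it until its covariance matrix $C$ has $\mathbb E_{u,v\sim w}C_{uv}^2\le\zeta^2$.
> 3. Form one fractional solution from its centered means (Lemma 3) and one from $C$ (Lemma 5). Round both by Lemma 2. Return the best set found in any stage.

**Lemma 1 (Reformulation).** On $\{\pm1\}^k$,
$$L\cdot\mathbf 1[x\text{ is not constant}]=2K-2e_2(x)+s(x).$$

*Proof.* Substitute $Z^2=k+2e_2(x)$ into Definition 2. ∎

**Lemma 2 (Rounding).** Let $w_{\max}\le\zeta$. Suppose we can sample $f\in[-1,1]^V$ with $\mathbb E\,\Gamma(f)\ge g$ and $\mathbb E\bar f^{\,2}\le\zeta$. Then we can find, with high probability, a set of conductance at most
$$y=\theta_k-\frac{2^{2-k}}k\,g+3\sqrt\zeta.$$

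*Proof.* Given $f$, draw independent signs $x_u$ with means $f(u)$. Expanding the probability that an instance is constant gives
$$\mathbb E\,c(x)=1-2^{1-k}(1+\mathbb E\,\Gamma(f)).$$
In particular $y>0$. We may assume $y\le1$, since all conductances are at most 1. Also $\mathbb E\bar x^2\le\zeta+w_{\max}\le2\zeta$.

The variable $Y=\frac2kc(x)-y(1-|\bar x|)$ is at least $-1$, and its mean is at most $-3\sqrt\zeta+\sqrt{2\zeta}\le-\sqrt\zeta$. So $Y<0$ with probability at least $\sqrt\zeta$. In that event $x$ is nonconstant and has conductance below $y$. Repeat the experiment. ∎

For $y\in\mathbb R^k$, put $d_i(y)=y_i\sum_{j\ne i}y_j$ and $D(y)=\frac1k\sum_{i<j}(d_i(y)-d_j(y))^2$.

**Lemma 3 (Scaling).** Let $f\in[-2,2]^V$.

1. If $Q(f)=a>0$, we can compute $t\le1/2$ with $\Gamma(tf)=\Omega(a^2)$. If $k\le3$, then $\Gamma(f/2)=a/4$.
2. If $k\ge4$ and $t>0$ is sufficiently small in terms of $k$, then
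$$\Gamma(tf)\ge t^2Q(f)-\frac{t^4}6\,\mathbb E_I D(f|_I).$$

*Proof.* We have $\Gamma(tf)\ge t^2a-O(t^4)$ and $a\le4K$. Take $t^2$ to be a small constant times $a$. For $k\le3$ we have $\Gamma=Q$. This proves part 1.

For part 2, let $N=\sum_{i<j}y_i^2y_j^2$ and $T=\sum_i y_i^2\sum_{j<l,\ j,l\ne i}y_jy_l$. Expansion gives
$$e_2^2=N+2T+6e_4,\qquad \sum_i d_i^2=2N+2T,\qquad D=\sum_i d_i^2-\frac4ke_2^2.$$
Therefore
$$6e_4=N-D+\left(1-\frac4k\right)e_2^2\ \ge\ N-D.$$
For $j\ge3$, each monomial of $e_{2j}$ contains two disjoint pairs, so $|e_{2j}|=O(N)$ on $[-2,2]^k$. For small $t$, the term $t^4N/6$ absorbs all terms of degree at least six. ∎

### 3.2 Small Optimal Clusters

Fix an optimal set $S^*$ with $w(S^*)\le1/2$, and put $\lambda=1/(20k)$.

**Lemma 4.** Suppose $\phi^*\le1/2$, $w(S^*)\le\lambda$ and $w_{\max}\le\min\{\zeta,\lambda/2\}$. In randomized polynomial time we can find either an optimal set or a set of conductance at most $\theta_k-\Omega(1)+3\sqrt\zeta$.

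*Proof.* Let $Jf=\bar f\cdot\mathbf 1$ and $\delta=\lambda^3/4$. Consider the semidefinite program
$$\max\ \sum_{u,v}w(u)(A-J)_{uv}X_{uv}\qquad\text{subject to } X\succeq0,\ X_{uu}\le1.$$
Solving it and its dual gives one of two outcomes.

*Case 1: a solution $X$ of value at least $\delta$.* We truncate as in [9]. Draw a centered Gaussian vector $g$ with covariance $X$, and clip its entries to $[-T,T]$ to obtain $g'$. Since $\|A-J\|\le1$, the quadratic form changes by at most $2\|g\|\,\|g-g'\|$. For a large constant $T$, this has expectation at most $\delta/2$.

By repetition we find $f=g'/T$ with $\langle f,(A-J)f\rangle\ge\delta/(4T^2)$. By (2), $Q(f-\bar f)=\Omega(1)$. Apply Lemmas 3 and 2.

*Case 2: a vector $y\ge0$ with $\bar y\le2\delta$ such that $\langle f,Af\rangle\le\bar f^{\,2}+\langle y,f^2\rangle$ for all $f$.* Let $B_0=\{u:y_u>\lambda\}$, so $w(B_0)\le\lambda^2/2$. Every set $R$ disjoint from $B_0$ with $w(R)\le\lambda$ satisfies
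$$\langle\mathbf 1_R,A\mathbf 1_R\rangle\le2\lambda\,w(R). \tag{3}$$

Start from $B=B_0$. While some $u\notin B$ has $(A\mathbf 1_B)(u)>3\lambda$, add it to $B$. If the set $R$ of added vertices has $w(R)\le\lambda$, then
$$3\lambda\,w(R)\le\langle\mathbf 1_R,A\mathbf 1_{B_0\cup R}\rangle\le w(B_0)+2\lambda\,w(R).$$
So in fact $w(R)\le\lambda/2$. Each step adds weight at most $\lambda/2$, so this bound holds throughout. The final set has $w(B)\le1/2$.

We claim that $S^*\subseteq B$. Otherwise $R=S^*\setminus B$ is nonempty. The stopping rule and (3) give $\langle\mathbf 1_R,A\mathbf 1_{S^*}\rangle\le5\lambda\,w(R)$. Consider the $vol(R)$ pairs $(u,I)$ with $u\in R\cap I$. The fraction for which $I$ contains a second vertex of $S^*$ is at most $5\lambda(k-1)<1/4$.

Thus removing $R$ from $S^*$ makes more than $\frac34vol(R)$ instances uncut, and it newly cuts fewer than $\frac14vol(R)$. Hence
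$$cut(S^*\setminus R)<cut(S^*)-\tfrac12vol(R)\le\phi^*\,vol(S^*\setminus R).$$
This is impossible, whether or not $S^*\setminus R$ is empty.

Finally, minimize $cut(S)/vol(S)$ over nonempty $S\subseteq B$. This takes polynomial time by parametric submodular minimization, and it returns an optimal set. ∎

### 3.3 Rounding the Covariance

**Lemma 5.** Let $C\succeq0$ have diagonal entries at most 1 and satisfy $\mathbb E_{u,v\sim w}C_{uv}^2\le\zeta^2$. Put
$$p=\mathbb E_I\sum_{\{u,v\}\subseteq I}C_{uv},\qquad p'=\mathbb E_I\sum_{\{u,v\}\subseteq I}C_{uv}^2,$$
where the sums are over pairs of distinct vertices. We can sample $z\in[-4,4]^V$ such that, for all $t>0$ sufficiently small in terms of $k$,
$$\mathbb E\,\Gamma(tz)\ge t^2(p+p'/4),\qquad \mathbb E(t\bar z)^2\le\zeta.$$

*Proof.* Draw a centered Gaussian vector $g$ with covariance $C$, and set
$$z_u=\exp(C_{uu}/2)(\cos g_u+\sin g_u)-1.$$
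Then $|z_u|\le4$, $\mathbb Ez_u=0$ and $\mathbb Ez_uz_v=\exp(C_{uv})-1$. Hence $\mathbb E\bar z^2\le2\,\mathbb E_{u,v}|C_{uv}|\le2\zeta$, which gives the second claim.

Write $\cos g+\sin g=a_+\exp(\mathrm ig)+a_-\exp(-\mathrm ig)$ with $a_\pm=(1\mp\mathrm i)/2$. For $U\subseteq I$,
$$\mathbb E\prod_{u\in U}(1+z_u)=\sum_{\sigma\in\{\pm1\}^U}\Big(\prod_{u\in U}a_{\sigma_u}\Big)\exp\Big(-\sum_{\{u,v\}\subseteq U}\sigma_u\sigma_vC_{uv}\Big).$$
Since $a_++a_-=1$ and $a_+-a_-=-\mathrm i$, Taylor expansion turns this into
$$1+\sum_{\{u,v\}\subseteq U}C_{uv}+O\Big(\sum_{\{u,v\}\subseteq I}C_{uv}^2\Big).$$

For $W\subseteq I$ with $|W|\ge3$, compute $\mathbb E\prod_{u\in W}z_u$ by inclusion–exclusion over $U\subseteq W$. The constant and linear terms cancel, leaving only the error term. On $[-1,1]$ we have $\exp(x)-1\ge x+x^2/3$. Therefore
$$\mathbb E\,\Gamma(tz)\ge t^2(p+p'/3)-O(t^4p'),$$
which gives the first claim. ∎

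**Implications of Lemma 3 and Lemma 5.** Covariances always convert into gain at a linear rate, with a surplus $p'/4$. Means convert only at a quadratic rate unless $D$ is under control. For even $k$, the polynomials $(x_i-x_j)Z$ vanish on $\mathcal T$, and this controls $D$. For odd $k\ge5$, Lemma 7 will show that no such quadratic relation exists.

**Theorem 1.** For every $k\ge2$ there is $c_k>0$ with the following property. For every motif with $k$ vertices and every $\eta>0$, there are $\omega,\zeta>0$ such that CRMC runs in randomized polynomial time. If $w_{\max}\le\omega$ and $\phi^*\le(1-\varepsilon)\tau_k$ with $\varepsilon\in[0,1]$, then with high probability its output satisfies
$$\phi(S)\le\theta_k-c_k\varepsilon^{\gamma_k}+\eta.$$

*Proof.* Take $\zeta=(\eta/3)^2$ and $\omega=\min\{\zeta,\lambda/2\}$. If $w(S^*)\le\lambda$, Lemma 4 suffices, because $\phi^*\le\theta_k-\tau_k\varepsilon\le1/2$. So let $w(S^*)=(1-\beta)/2>\lambda$, where $\beta\ge0$.

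*Conditioning.* For the correct guess, Stage 2 finds a pseudo-expectation of degree $2k+2\lceil\zeta^{-2}\rceil+2$ satisfying $\bar x=-\beta$ and $c(x)=c(S^*)$. We condition as in [6, 20]. Conditioning on $x_v$ lowers the variance of $x_u$ by at least $C_{uv}^2$ on average. So while $\mathbb E_{u,v}C_{uv}^2>\zeta^2$, some variable and value lower $\mathbb E_{u\sim w}C_{uu}\in[0,1]$ by more than $\zeta^2$. This stops within $\zeta^{-2}$ steps.

Let $b_u=\tilde{\mathbb E}x_u$ and $b'=b+\beta$, so $b'$ has mean zero. Let $a=Q(b')$ and $s'=\mathbb E_I\tilde{\mathbb E}\,s(x|_I)\ge0$, and define $p,p'$ as in Lemma 5. The promise gives $L\,c(S^*)\le2K(1-\beta)(1-\varepsilon)$. By Lemma 1 and (2),
$$a+p-\frac{s'}2\ \ge\ K\big(1-(1-\beta)(1-\varepsilon)-\beta^2\big)=K(1-\beta)(\varepsilon+\beta)\ \ge\ 2\lambda(\varepsilon+\beta). \tag{4}$$

*Odd $k$, or $k=2$.* By (4), $p\ge\lambda\varepsilon$ or $a\ge\lambda\varepsilon$. Lemma 5 or Lemma 3(1) gives gain $\Omega(\varepsilon^{\gamma_k})$, and Lemma 2 finishes the proof.

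*Even $k\ge4$.* Fix an instance $I$. Pointwise, $((x_i-x_j)Z)^2\le4s(x)$. Hence
$$\big(\tilde{\mathbb E}[(x_i-x_j)Z]\big)^2\le4\,\tilde{\mathbb E}s.$$
On the other hand,
$$\tilde{\mathbb E}[x_iZ]=1+d_i(b|_I)+\sum_{l\in I\setminus\{i\}}C_{il},\qquad d_i(b'|_I)=d_i(b|_I)+O(\beta).$$
Together these give $\mathbb E_I D(b'|_I)=O(s'+p'+\beta^2)$. For a small constant $t$, Lemma 3(2) now yields
$$\Gamma(tb')\ge t^2\big(a-\lambda(s'+p'+\beta^2)\big).$$
Add the bound of Lemma 5, and use (4), $\lambda\le1/4$ and $\beta^2\le\beta$. We obtain
$$\Gamma(tb')+\mathbb E\,\Gamma(tz)\ge2\lambda t^2\varepsilon.$$
One of the two fractional solutions has gain at least $\lambda t^2\varepsilon$. Apply Lemma 2. ∎

## 4 Lower Bounds and Examples

We first design constant-size templates. We then turn them into graphs, and finally apply the construction to PSMC.

### 4.1 Templates

**Definition 4 (template).** A *template* is a finitely supported rational distribution on rational vectors $b\in[-1,1]^k$, invariant under $b\mapsto-b$. Each $b$ in its support must be the mean vector of a pairwise independent distribution $\nu_b$ on $\mathcal T$.

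Its *correlation* is $\mathbb E\,e_2(b)/K$. It *has level* $\ell\in[0,1/2]$ if every $h:[-1,1]\to[0,1]$ satisfies
$$\mathbb E\Big[1-\prod_i h(b_i)-\prod_i(1-h(b_i))\Big]\ge\ell k\min\{\mu,1-\mu\},\qquad \mu=\frac1k\,\mathbb E\sum_i h(b_i). \tag{5}$$

The correlation will determine the conductance of a hidden cluster. The level bounds the conductance of cuts that use only the visible types $b_i$.

Let $\nu_0$ give the two constant vectors total mass $1/k$ for even $k$ and $1/(k+1)$ for odd $k$, split equally. Spread the remaining mass uniformly on the rest of $\mathcal T$. Then $\mathbb EZ^2=k$. By symmetry, all multilinear moments of $\nu_0$ of degrees one, two and three vanish.

We also use the following consequence of convexity:
$$1-\mu^k-(1-\mu)^k=\mu(1-\mu)\sum_{j=0}^{k-2}\big(\mu^j+(1-\mu)^j\big)\ge2k\theta_k\,\mu(1-\mu). \tag{6}$$

**Lemma 6 (Linear template).** For every $k\ge2$ and rational $\varepsilon\in[0,1]$, some template has correlation $\varepsilon$ and level $\theta_k(1-\varepsilon)/(1+k\varepsilon)$.

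*Proof.* Take $b=\pm(1,0,\dots,0)$ with probability $1-\varepsilon$ and $b=\pm(1,\dots,1)$ with probability $\varepsilon$, with a uniform sign. For the first kind, let $\nu_b$ be $\nu_0$ conditioned on $x_1=\pm1$. It is pairwise independent because the first three moments of $\nu_0$ vanish. For the second kind, use a point mass. The correlation is $\varepsilon$.

Given $h$, put $h_1=(h(1)+h(-1))/2$, $h_0=h(0)$ and $\mu'=(h_1+(k-1)h_0)/k$. Replacing $h$ by $1-h$ if needed, assume $\mu'\le1/2$. By the AM–GM inequality,
$$h_1h_0^{k-1}+(1-h_1)(1-h_0)^{k-1}\le\mu'^k+(1-\mu')^k.$$
By (6), the left side of (5) is at least $(1-\varepsilon)k\theta_k\mu'$. Finally, $\mu=(1-\varepsilon)\mu'+\varepsilon h_1\le(1+k\varepsilon)\mu'$. ∎

**Lemma 7 (Quadratic template).** For odd $k\ge5$ and all sufficiently small rational $\varepsilon\ge0$, some template has correlation $\varepsilon$ and level $\theta_k-O_k(\varepsilon^2)$.

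*Proof.* *Step 1: no nonzero multilinear polynomial of degree at most two vanishes on $\mathcal T$.* Suppose $a_0+\sum a_ix_i+\sum_{i<j}a_{ij}x_ix_j$ vanishes there. Since $\mathcal T=-\mathcal T$, its odd and even parts vanish separately.

Take $x_i=1$ and $x_j=-1$, and let the other coordinates sum to 1. This vector stays in $\mathcal T$ when $x_i$ and $x_j$ are swapped. For the odd part, the swap gives $a_i=a_j$. The all-ones vector then gives $a_i=0$.

For the even part, the swap gives $\sum_{l\ne i,j}(a_{il}-a_{jl})x_l=0$. Swapping two remaining coordinates of opposite sign shows that $a_{il}-a_{jl}$ does not depend on $l$. Those coordinates sum to 1, so the difference is zero. Thus all $a_{ij}$ are equal. The even part is then an affine function of $Z^2$ that vanishes at $1$ and $k^2$, so it is zero.

*Step 2: the template.* By Step 1, the linear map from signed measures on $\mathcal T$ to their moments of degree at most two is onto. Since $\nu_0$ has full support on $\mathcal T$, all sufficiently small first and second moments are attained by probability distributions on $\mathcal T$. So there is a rational $r=r(k)>0$ such that $\nu_b$ exists for every $b\in\{\pm r\}^k$.

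Put $\rho=K\varepsilon/r^2$, and assume $\rho\le1/2$. Let $b=r\sigma$, where $\sigma\in\{\pm1\}^k$ has density
$$1+\frac{\rho}{K}\,e_2(\sigma)-\frac1{2\binom k4}\,e_4(\sigma)\ \ge\ 0$$
with respect to the uniform distribution. Then $\mathbb E\,e_2(\sigma)=\rho$ and $\mathbb E\,e_4(\sigma)=-1/2$. All other $e_j(\sigma)$ with $j\ge1$ have mean zero. The correlation is $\varepsilon$.

*Step 3: the level.* Write $h(r\sigma_i)=\mu+d\sigma_i$. We may assume $|d|\le\mu\le1/2$. The left side of (5) equals $1-\mu^k-(1-\mu)^k-F$, where
$$F=\sum_{u\in(\mu,\,1-\mu)}\Big(\rho\,u^{k-2}d^2-\tfrac12u^{k-4}d^4\Big)$$
and the sum has one term for each of the two listed values. Each term is at most $u^k\rho^2/2$, so $F\le\rho^2/2$. Dropping the negative parts also gives $F\le\rho\mu^2$.

If $\mu\ge1/4$, (6) bounds the left side of (5) below by $k\mu(\theta_k-2\rho^2/k)$. If $\mu<1/4$, it gives $\frac32k\theta_k\mu-\rho\mu^2\ge k\theta_k\mu$, since $k\theta_k\ge1$. So the template has level $\theta_k-2\rho^2/k$. ∎

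### 4.2 From Templates to Graphs

**Encoding.** An *encoding* of a template consists of functions $g_{b,i}:[q]\to\{\pm1\}$ of mean $b_i$ such that
$$P=\{y\in[q]^k:\ (g_{b,i}(y_i))_{i\le k}\in\mathcal T\text{ for every }b\text{ in the support}\}$$
is pairwise uniform.

An encoding always exists. Choose $q_0$ so that every $q_0(1+b_i)/2$ is an integer. For each $b$, draw $x\sim\nu_b$. Independently for each $i$, choose a uniform letter from the first $q_0(1+b_i)/2$ letters of $[q_0]$ if $x_i=1$, and from the other letters if $x_i=-1$. These letters are pairwise uniform. Do this independently for every $b$, concatenate the letters in each coordinate, and let $g_{b,i}$ decode the letter belonging to $b$.

For Lemma 6 the alphabet $\{\pm1\}$ suffices. Use constant functions where $b_i=\pm1$, and $g_{b,i}(y)=b_1y$ where $b_i=0$. Then $P=\{y:(1,y_2,\dots,y_k)\in\mathcal T\}$. For $k=4$ this is the 3XOR constraint $y_2y_3y_4=1$, with an unused first variable.

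**Construction.** Given a formula for $P$, form a hypergraph $H_0$. Its vertices are the pairs $(v,g)$, where $v$ is a variable and the mean of $g:[q]\to\{\pm1\}$ occurs as an entry in the template. For each constraint, draw $b$ from the template and add two disjoint hyperedges:
$$\{(v_i,\,g_{b,i}\circ\pi_i)\}_{i\le k}\qquad\text{and}\qquad\{(v_i,\,-g_{b,i}\circ\pi_i)\}_{i\le k}.$$
For a random formula, every vertex has expected degree at least $2k\kappa\Delta$. Here $\kappa\in(0,1]$ depends only on the template and its encoding.

Prune $H_0$ in three steps.

1. Delete the hyperedges of all constraints on cycles of length at most $2k$ in the variable–constraint incidence graph.
2. Delete the hyperedges of all constraints containing a variable that occurs more than $2k\Delta$ times in the formula.
3. While some vertex has degree below $\kappa\Delta$, delete it and its hyperedges.

The resulting hypergraph $H$ has degrees in $[\kappa\Delta,2k\Delta]$. The outcome of step 3 does not depend on the deletion order, so $H$ is invariant under $(v,g)\mapsto(v,-g)$. Obtain $G$ by placing a copy of $\mathbb M$ on each hyperedge of $H$.

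**Lemma 8.** If $\mathbb M$ is an edge or is 2-connected, the instances of $\mathbb M$ in $G$ are exactly the hyperedges of $H$. Any two share at most one vertex.

*Proof.* The incidence graph of $H$ maps locally injectively to that of the formula. A cycle therefore maps to a closed non-backtracking walk, which contains a cycle. By step 1, the incidence graph of $H$ has no cycle of length at most $2k$.

Consequently, hyperedges share at most one vertex, and each induces $\mathbb M$. Moreover, every cycle of $G$ of length at most $k$ lies in one hyperedge. Any two edges of a 2-connected graph lie on a common cycle, so every copy of $\mathbb M$ lies in one hyperedge. ∎

**Lemma 9 (Random formulas).** Suppose the template has level $\ell$, and let $\mathbb M$ be as in Lemma 8. For all $\eta,\zeta>0$ and all sufficiently large $\Delta$, with high probability pruning removes at most $7\zeta m$ hyperedges and $\phi^*(G)\ge\ell-\eta$.

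*Proof.* We may decrease $\zeta$. For a vertex set of $H_0$, consider its cut, its volume, and the number of hyperedges meeting it. Each is a sum of $m$ independent terms in $[0,2k]$. There are at most $2^{2^qn}$ sets. For large $\Delta$, Hoeffding's inequality shows that, with high probability, all these quantities are within $\zeta m$ of their means.

*Pruning.* Step 1 removes $O(1)$ hyperedges in expectation, and hence at most $\zeta m$ with high probability.

Suppose the variables selected in step 2 occur $T$ times in total. The vertices above them have volume $2T$, while that fixed set has mean volume at most $T$. So $T\le\zeta m$, and step 2 removes at most $2\zeta m$ hyperedges.

Let $R$ be the set deleted in step 3. At most $3\zeta m+\kappa\Delta|R|$ hyperedges of $H_0$ meet $R$, while the mean for that set is at least $2\kappa\Delta|R|$. So step 3 removes at most $\kappa\Delta|R|\le4\zeta m$ hyperedges.

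*Small sets.* Put $\kappa'=\kappa/(4k)$ and $\alpha=(\kappa'/(3k^2))^2$, and assume $\kappa'\Delta\ge4$. Fix a set $U$ of $j\le\alpha n$ variables. A constraint meets $U$ at least twice with probability at most $k^2(j/n)^2$. The probability that at least $\kappa'\Delta j$ constraints do so is at most
$$\Big(\frac{3k^2j}{\kappa' n}\Big)^{\kappa'\Delta j}\le(j/n)^{2j}.$$
A union bound over $U$ gives $\sum_{1\le j\le\alpha n}(3j/n)^j=o(1)$.

Now let $S\subseteq V(G)$ with $|S|\le\alpha n$, and apply this to its variables. Hyperedges meeting $S$ at least twice contribute at most $2k\kappa'\Delta|S|\le vol(S)/2$ to its volume. Every other unit of volume is a distinct cut hyperedge. Thus $\phi(S)\ge1/2\ge\ell$. The same argument applies if the complement of $S$ is small.

*Large sets.* Otherwise both sides have volume at least $\alpha\kappa m$. Let $h(t)$ be the fraction of the vertices $(v,g)$ of $H_0$ with $g$ of mean $t$ that lie in $S$. Given $b$, the functions $g_{b,i}\circ\pi_i$ are independent and uniform among functions of the prescribed means.

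Hence the mean cut of $S$ in $H_0$ is $2m$ times the left side of (5), up to an $o(m)$ correction for distinct variables. The mean volumes of the two sides are $2mk\mu$ and $2mk(1-\mu)$. Concentration and the pruning bound give, in $G$,
$$cut(S)\ge\ell\min\{vol(S),vol(V\setminus S)\}-10\zeta m.$$
Taking $\zeta\le\alpha\kappa\eta/10$ finishes the proof. ∎

**Theorem 2.** Let $\mathbb M$ be an edge or a 2-connected motif with $k$ vertices. There is a constant $C_k$ such that the following holds for every rational $\varepsilon\in[0,1]$ and every $\eta>0$. Put
$$\phi_{\rm yes}=(1-\varepsilon)\tau_k+\eta,\qquad \phi_{\rm no}=\theta_k-C_k\varepsilon^{\gamma_k}-\eta.$$

1. Under Hypothesis 1, no randomized polynomial-time algorithm can, on every graph with $\phi^*\le\phi_{\rm yes}$, find a set of conductance below $\phi_{\rm no}$ with probability at least $2/3$.
2. Unconditionally, there are arbitrarily large $N$-vertex graphs with $\phi^*\ge\phi_{\rm no}$ that admit a pseudo-expectation of degree $\Omega(N)$ which satisfies $\bar x=0$ and has $\frac2k\tilde{\mathbb E}\,c(x)\le\phi_{\rm yes}$.

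Both parts hold for graphs whose degree is bounded in terms of $k,\varepsilon,\eta$. In particular, $w_{\max}=O(1/N)$.

*Proof.* Use Lemma 7 when $k\ge5$ is odd and $\varepsilon>0$ is small, and Lemma 6 otherwise. For a suitable $C_k$, the template has correlation $\varepsilon$ and level at least $\theta_k-C_k\varepsilon^{\gamma_k}$. Choose $\zeta,\xi$ small in terms of $\eta$ and $k$, and then choose $\Delta$ large. By Lemma 9, a random formula gives $\phi^*(G)\ge\phi_{\rm no}$ with high probability.

*A certificate for pair statistics.* An assignment $y$ defines the signs $x_{(v,g)}=g(y_v)$. These are linear in the indicators $Y_{v,a}=\mathbf 1[y_v=a]$. The average of $e_2(x|_I)$ over the hyperedges of $H_0$ is a quadratic form $Y^{\mathsf T}MY$. Explicitly, for each constraint and each $i<j$, the entry $((v_i,a),(v_j,a'))$ of $M$ receives
$$g_{b,i}(\pi_i(a))\,g_{b,j}(\pi_j(a'))/m.$$

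Over random formulas, the entries of $\mathbb EM$ equal $K\varepsilon/(n(n-1))$ for distinct variables, and zero otherwise. So $Y^{\mathsf T}(\mathbb EM)Y=K\varepsilon$ follows from $\sum_aY_{v,a}=1$.

For fixed $\sigma,\sigma'\in\{\pm1\}^{qn}$, the quantity $\sigma^{\mathsf T}M\sigma'$ averages $m$ independent terms bounded by $Kq^2$. For large $\Delta$, Hoeffding's inequality and a union bound give $\|M-\mathbb EM\|_{\infty\to1}\le\zeta/2$ with high probability. By Grothendieck's inequality, the semidefinite relaxation of this norm is at most $1.8$ times the norm [2]. So we can certify in polynomial time that the relaxation is at most $\zeta$. The certificate implies
$$\tilde{\mathbb E}[Y^{\mathsf T}MY]\ge K\varepsilon-\zeta \tag{7}$$
for every pseudo-expectation of degree at least two, including every true assignment.

Call the construction *certified* if this check succeeds and pruning removes at most $7\zeta m$ hyperedges.

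*Nearly satisfiable formulas.* Suppose the construction is certified and $y$ satisfies a $1-\xi$ fraction of the constraints. The symmetry $(v,g)\mapsto(v,-g)$ gives $\bar x=0$ in $G$. Both hyperedges of a satisfied constraint have zero slack. By Lemma 1 and (7), the number of cut hyperedges of $H_0$ is at most
$$2m\cdot\frac{2K(1-\varepsilon)+2\zeta+k^2\xi}{L}.$$
Since $G$ retains at least $(2-7\zeta)m$ hyperedges,
$$\frac2k\,c(x)\le(1-\varepsilon)\tau_k+O_k(\zeta+\xi)\le\phi_{\rm yes}. \tag{8}$$

*Part 1.* Given such an algorithm, accept a formula exactly when the construction is certified and the algorithm returns no set of conductance below $\phi_{\rm no}$. Random formulas are accepted with probability $1-o(1)$. By (8), every nearly satisfiable formula is rejected with probability at least $2/3$. This contradicts Hypothesis 1.

*Part 2.* Take a random formula for which the construction is certified and the conclusions of Lemma 9 and Fact 1 hold. Transfer the pseudo-expectation from $Y$ to $x$ by the linear substitution above. Then $\bar x=0$ holds identically, and every hyperedge has $\tilde{\mathbb E}s=0$. Cut indicators have nonnegative pseudo-expectation, so the derivation of (8) still applies. Finally, $N=\Theta(n)$. ∎

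**Implications of Theorem 1 and Theorem 2.** For $k\le3$ we have $\tau_k=\theta_k$ and $\gamma_k=1$. So Theorem 1 gives (1), up to the additive error, whenever $\phi^*\le\theta_k$. For $k\ge4$, take $\varepsilon=0$ in Theorem 2. The optimum beats a random cut by almost the constant $\theta_k-\tau_k$, yet under Hypothesis 1 no fixed improvement can be guaranteed. This excludes (1) for every $c>0$, and it uses only Boolean predicates.

### 4.3 An Example for PSMC

**Theorem 3.** Let $\mathbb M$ be a clique with $k\ge3$ vertices, and let $\eta\in(0,\theta_k)$. There are arbitrarily large bounded-degree graphs with $\phi^*\le\eta$ on which every nonempty proper set visited by PSMC has conductance at least $\theta_k-\eta$, under every tie-breaking rule.

*Proof.* Lemmas 6, 8 and 9 with $\varepsilon=0$ give a graph $G_0$ with $\phi^*(G_0)\ge\theta_k-\eta/2$. Its motif degrees lie in $[\kappa\Delta,2k\Delta]$, and any two vertices share at most one instance. Choose $r$ with $\binom{r-2}{k-2}>3k/\kappa$. Take $\Delta$ large enough that $R=\binom{r-1}{k-1}\le\eta\kappa\Delta/4$.

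Form $G$ from $r$ copies of $G_0$ by joining the $r$ copies of each vertex into a clique, called its *fiber*. Every $k$-clique lies in one copy or one fiber. So each motif degree increases by $R$ and lies in $[\kappa\Delta,3k\Delta]$. One copy of $G_0$ has conductance at most $R/(\kappa\Delta)\le\eta$.

We claim that PSMC deletes one whole fiber at a time. Suppose the current set is a union of fibers. Then the vertices of each fiber have equal motif residents. Let the next deleted vertex have the minimum value $\rho$, and consider the steps during which only its fiber loses vertices.

- A remaining vertex of that fiber has lost at least $\binom{r-2}{k-2}$ intact instances. Its value is below $\rho-1/(\kappa\Delta)$.
- Any other vertex has at most one affected instance, which has lost exactly one vertex. Since $k\ge3$, its value is at least $\rho-1/(\kappa\Delta)$.

So the fiber is finished first, as claimed.

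Every visited set therefore meets the $i$-th copy in a set $T_i\in\{T,T\cup\{u\}\}$, for some $T$ and $u$. Its cut is at least
$$(\theta_k-\eta/2)\sum_i\min\{vol_0(T_i),\,vol_0(V(G_0)\setminus T_i)\},$$
where $vol_0$ is volume in $G_0$. If $T$ and $T\cup\{u\}$ lie on the same side of half the volume, this sum of minima equals the minimum of the two sums. Otherwise both are within $2k\Delta$ of half, and equality holds up to a factor $1-o(1)$.

Volumes in $G$ exceed these sums by a factor of at most $1+\eta/4$. For large $G_0$, the conductance is therefore at least $\theta_k-\eta$. ∎

## 5 Related Work

**Graph and Hypergraph Partitioning.** Hardness for partitioning is known under the Small-Set Expansion Hypothesis [8, 18, 19], from quasi-random PCPs [12], and from random formulas [10]. Raghavendra and Tan [20] round relaxations with a balance constraint. The closest algorithmic work is by Räty, Sudakov and Tomon [21] and Räty and Tomon [22]. They beat a random bisection of a sparse $d$-regular graph or hypergraph by $\Omega(1/\sqrt d)$, using vectors with nonnegative inner products. That gain depends on the degree, while ours depends on the optimum. We know of no earlier determination of the threshold for $k\ge4$ or of the exponents $\gamma_k$.

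**Beating a Random Assignment.** Exploiting a quadratic term through small biases, as in Lemma 3(1), is an idea of Hast [11]. Pairwise independence is the known obstruction to this approach [3, 4], and the distribution $\nu_0$ is classical. The truncation of Charikar and Wirth [9] loses a factor $\log(1/\varepsilon)$, and this loss is Unique-Games-hard to avoid for Max-Cut-Gain [13]. Lemma 5 avoids it because squared covariances help our objective. Its use of a power series kernel is in the spirit of Krivine's rounding (see [2]).

Certifying pair statistics of a random formula follows Feige [10] and Allen, O'Donnell and Witmer [1]. The underlying sum-of-squares lower bound is that of [14]. The main additions here are the treatment of small clusters, the control of the quartic term by the slack for even $k$, and the template showing that this control fails for odd $k\ge5$.

## 6 Conclusion

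On graphs without dominant vertices, a random cut can be beaten in polynomial time whenever the optimal motif conductance is bounded below $\tau_k$ by a fixed margin. Under Hypothesis 1, and for edges and 2-connected motifs, this threshold is exact. The best improvement is then linear in the margin for even $k$ and $k=3$, and quadratic for odd $k\ge5$. The optimal constants in front of these rates remain open, as does deriving the lower bounds from $\mathrm P\ne\mathrm{NP}$.
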